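\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\M}{\mathbf{M}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bloc}{\widehat\beta^{\rm\,local}}

\begin{document}

\title{\bf Short Proofs for Nuclear Norm Regularized Panel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Moon and Weidner showed that two convex estimators are consistent in panel regressions with interactive fixed effects, and that two least squares iterations make them asymptotically equivalent to the local least squares estimator. We give short, self-contained proofs of the four theorems that make up this result, with no additional assumptions. The iteration is analyzed through one elementary inequality for principal components, which replaces the perturbation expansions of the projectors and of the objective function. Consistency follows from a first-order condition and a Pythagorean inequality for the nuclear norm. One assumption of the original paper turns out to be unnecessary. One of its bounds is false for starting values that converge faster than $\sqrt{NT}$, and we give the correct bound for that case.
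\\
{\sc Keywords: Interactive Fixed Effects, Nuclear Norm, Principal Components, Iterative Estimation}
\end{abstract}

\section{Introduction}
\label{sec:intro}

The subject of this paper is the panel regression with interactive fixed effects,
\begin{align}
Y=\beta_0\cdot X+\Gamma_0+E,\qquad \beta\cdot X:=\sum_{k=1}^K\beta_kX_k,\qquad \Gamma_0=\lambda_0f_0' .
\label{model}
\end{align}
The outcome $Y$, the regressors $X_k$ and the error $E$ are $N\times T$ matrices. The loadings $\lambda_0\in\R^{N\times R_0}$ and the factors $f_0\in\R^{T\times R_0}$ are unobserved and non-random, and $R_0=\rank(\Gamma_0)$. Both $K$ and $R_0$ stay fixed as $N,T\to\infty$, and we set $n:=\min(N,T)$.

Write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the nuclear, Frobenius and spectral norms. The least squares (LS) estimator of Bai (2009) minimizes the non-convex function
\begin{align*}
L_{R_0}(\beta):=\min_{\rank(\Gamma)\le R_0}\ \frac1{2NT}\|Y-\beta\cdot X-\Gamma\|_2^2 .
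\end{align*}
Moon and Weidner (2026), henceforth MW, study two convex alternatives:\footnote{Minimizers need not be unique. All results below hold for any choice among them.}
\begin{align}
(\widehat\beta_\psi,\widehat\Gamma_\psi)&\in\argmin_{\beta,\Gamma}\ \frac1{2NT}\|Y-\beta\cdot X-\Gamma\|_2^2+\frac{\psi}{\sqrt{NT}}\|\Gamma\|_1,\qquad \psi>0,
\label{defpen}\\
\widehat\beta_*&\in\argmin_\beta\ \|Y-\beta\cdot X\|_1 .
\label{defmin}
\end{align}
Their main result has two parts. These estimators converge at the rate $\sqrt n$, or nearly so (their Theorems 1--3). Two LS iterations started from either one then reproduce the local LS estimator up to $o_P((NT)^{-1/2})$ (their Theorem 4 and Corollary 1). We prove both parts, and we keep MW's numbering of the theorems.

The first and principal contribution is an elementary proof of Theorem~\ref{th:post}. MW derive it from two results of Moon and Weidner (2017) that rest on the perturbation theory of linear operators: a quadratic expansion of $L_{R_0}$, and second-order expansions of the estimated projectors with uniform remainder bounds. We use neither. A single inequality, Lemma~\ref{lem:pc}, is applied at the true factor structure to get the rate of the LS estimator, and at the fitted factor structure to get the contraction of the iteration.

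The second contribution is to shorten the consistency proofs. For Theorem~\ref{th:low}, MW compute the profile objective function in closed form, establish matrix inequalities for it, and decompose $E$ along the joint span of factors and regressors (their Lemmas S.1--S.3 and S.5). We truncate one singular value decomposition and apply the first-order condition. For Theorem~\ref{th:min}, MW use a dual matrix that is only feasible near $\beta_0$, bound six terms, and then pass from a local to a global minimum. We use one inequality that holds at every $\beta$, and their assumption on $\|E\|_1$ drops out. For Theorem~\ref{th:rsc} we claim no new idea: the standard argument is already short, and we only merge its two steps.

The third contribution is a small correction. The iteration bound printed in MW fails if the starting value converges faster than $\sqrt{NT}$. Our bound holds for all consistent starting values. It equals theirs whenever the initial rate is $\sqrt{NT}$ or slower, which covers every use they make of it.

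Our tools have well-known ancestors. Lemma~\ref{lem:foc} is standard convex and matrix analysis, and Beyhum and Gautier (2019, Section 3.1) record the same first-order condition for their square-root estimator. The cone argument for Theorem~\ref{th:rsc} is that of Negahban, Ravikumar, Wainwright and Yu (2012), written with subgradients as in Koltchinskii, Lounici and Tsybakov (2011). Lemma~\ref{lem:pyth} is a variant of trace norm inequalities of Bhatia and Kittaneh (1990) and Bhatia and Zhan (2003), and the two matrices to which we apply it are taken from MW's proof.

Lemma~\ref{lem:pc} combines the $\sin\theta$ argument of Wedin (1972) with a second-order bound familiar from Riemannian optimization (Wei, Cai, Chan and Leung 2016). Closest to our use of it are Luo, Huang, Li and Zhang (2020). They obtain quadratic-linear convergence of a Gauss--Newton method for low-rank regression under a restricted isometry condition, and they also center the analysis at a stationary point. In panel models, Beyhum and Gautier (2020) use the fact that a two-sided projection multiplies two estimation errors, for a two-step estimator with regressors that have a factor structure. Other iterations are analyzed by Jiang, Yang, Gao and Hsiao (2021) and, in nonlinear models, by Zeleneev and Zhang (2025). We know of no earlier proofs of Theorems~\ref{th:low}, \ref{th:min} and~\ref{th:post} under the same assumptions, other than those of MW.

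Section~\ref{sec:tools} presents the three lemmas. Section~\ref{sec:cons} treats the convex estimators, Section~\ref{sec:post} treats the iteration, and Section~\ref{sec:conc} concludes. The counterexample and all proofs are in the appendix.

\section{Motivation of the Proof Strategy}
\label{sec:tools}

Let $\ip AB:=\Tr(A'B)$, and let $s_j(B)$ be the $j$'th largest singular value of $B$. With $\dagger$ the Moore--Penrose inverse, put $\P_B:=BB^\dagger$ and $\M_B:=\mathbf I-\P_B$, and define
\[
\Pi_0(B):=\M_{\lambda_0}B\,\M_{f_0}.
\]
The difference $B-\Pi_0(B)=\P_{\lambda_0}B+\M_{\lambda_0}B\P_{f_0}$ is a sum of two matrices of rank at most $R_0$. We abbreviate ``singular value decomposition'' by SVD and ``with probability approaching one'' by wpa1. When we write an SVD as $USV'$, zero singular values are omitted.

The following textbook facts about matrices are used without comment (see Bhatia 1997):
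\begin{itemize}
\item $|\ip AB|\le\|A\|_\infty\|B\|_1$ and $\|ABC\|_1\le\|A\|_\infty\|B\|_1\|C\|_\infty$.
\item $\|B\|_1\le\sqrt{\rank(B)}\,\|B\|_2\le\rank(B)\|B\|_\infty$.
\item $|s_j(A)-s_j(B)|\le\|A-B\|_\infty$ (Weyl).
\item The best approximations of rank at most $R$ in Frobenius norm are the SVDs truncated after $R$ terms (Eckart--Young).
\end{itemize}

\subsection{The First-Order Condition}

To treat both estimators together, for $\psi=0$ we let $(\widehat\beta_\psi,\widehat\Gamma_\psi)$ stand for $(\widehat\beta_*,\,Y-\widehat\beta_*\cdot X)$.

\begin{lemma}
\label{lem:foc}
\begin{itemize}
\item[(i)] For every $\psi\ge0$ there is a matrix $A$ with $\|A\|_\infty\le1$ such that
\[
Y-\widehat\beta_\psi\cdot X=\widehat\Gamma_\psi+\sqrt{NT}\,\psi A,\qquad
\ip A{\widehat\Gamma_\psi}=\|\widehat\Gamma_\psi\|_1,\qquad
\ip A{X_k}=0\ \text{ for all }k .
\]
\item[(ii)] Every $B\in\R^{N\times T}$ satisfies
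$\|\Gamma_0+B\|_1-\|\Gamma_0\|_1\ge\|\Pi_0(B)\|_1-\|\P_{\lambda_0}B\P_{f_0}\|_1$.
\end{itemize}
\end{lemma}

Part (i) is all that Theorems~\ref{th:low} and~\ref{th:rsc} need to know about the estimators. This is why the profile objective function never has to be computed.

\subsection{Curvature of the Nuclear Norm}

For $\widehat\beta_*$ there is no squared loss, so with high-rank regressors the curvature must come from the nuclear norm itself.

\begin{lemma}
\label{lem:pyth}
If $\|G\|_\infty\le1$, $\|J\|_\infty\le1$ and $G'J+J'G=0$, then for every $B$,
\[
\|B\|_1^2\ \ge\ \ip GB^2+\ip JB^2 .
\]
\end{lemma}

We apply this to the projected residual. The first term then captures the noise, and the second captures the error in $\beta$.

\subsection{Two-Sided Projection}

For $Z\in\R^{N\times T}$, let $U$ and $V$ hold the $R_0$ leading left and right singular vectors from an SVD of $Z$, and define $\Pi_Z(B):=\M_UB\,\M_V$. In particular $\Pi_{\Gamma_0}=\Pi_0$.

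\begin{lemma}
\label{lem:pc}
Let $Z=\Gamma+H$, where $\rank(\Gamma)=R_0\ge1$, $\sigma:=s_{R_0}(\Gamma)$ and $\|H\|_\infty\le\sigma/2$. Put $h:=\max(\|\P_\Gamma H\|_\infty,\|H\P_{\Gamma'}\|_\infty)$. Then for every $B$,
\[
\|\Pi_Z(\Gamma)\|_1\le\frac{4R_0\,h^2}{\sigma},\qquad
\|\Pi_Z(B)-\Pi_\Gamma(B)\|_1\le\frac{8R_0\,h}{\sigma}\,\|B\|_\infty .
\]
\end{lemma}

The bounds involve $h$, which can be much smaller than $\|H\|_\infty$. Suppose that $\Gamma$ is the LS fit and that $Z=Y-\beta\cdot X$. The LS residual is orthogonal to $\Gamma$ on both sides, so it does not enter $h$. Hence $h$ is at most a multiple of the distance from $\beta$ to the LS estimator, with no noise term. MW obtain this cancellation by expanding both sets of projectors around the truth and subtracting the two series.

\section{Consistency of $\widehat\beta_\psi$ and $\widehat\beta_*$}
\label{sec:cons}

Nothing in this section restricts the strength of the factors.

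\subsection{Low-Rank Regressors}

\begin{theorem}
\label{th:low}
Let $N,T\to\infty$ and $\psi\to0$, and suppose that
\begin{itemize}
\item[(i)] for some constant $c>0$, all $N,T$ and all $\alpha\in\R^K$,
\[
\|\Pi_0(\alpha\cdot X)\|_1-\|\P_{\lambda_0}(\alpha\cdot X)\P_{f_0}\|_1\ge c\,\sqrt{NT}\,\|\alpha\| ;
\]
\item[(ii)] $\|E\|_\infty=O_P(\sqrt{\max(N,T)})$ and $\sum_k\rank(X_k)=O_P(1)$.
\end{itemize}
Then $\|\widehat\beta_\psi-\beta_0\|=O_P(\psi+n^{-1/2})$ and $\|\widehat\beta_*-\beta_0\|=O_P(n^{-1/2})$.
\end{theorem}

Both rates come from the finite sample bound
\begin{align}
\|\widehat\beta_\psi-\beta_0\|\le\frac{8r}{c}\left(\psi+\frac{\|E\|_\infty}{\sqrt{NT}}\right),\qquad r:=R_0+\sum_k\rank(X_k),
\label{finite}
\end{align}
which holds for all $\psi\ge0$ under condition (i) alone.

\subsection{General Regressors}

\subsubsection{Consistency of $\widehat\beta_\psi$ and $\widehat\Gamma_\psi$}

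Let $e:={\rm vec}(E)$, let $x$ be the $NT\times K$ matrix with columns ${\rm vec}(X_k)$, and let ${\rm mat}$ be the inverse of ${\rm vec}$.

\begin{assumption}[\bf Restricted Strong Convexity]
\label{ass:rsc}
There is a constant $\mu>0$ such that, for all $N,T$, the inequality $\theta'\M_x\theta\ge\mu\,\theta'\theta$ holds whenever $\Theta={\rm mat}(\theta)$ satisfies $\|\Pi_0(\Theta)\|_1\le3\|\Theta-\Pi_0(\Theta)\|_1$.
\end{assumption}

\begin{theorem}
\label{th:rsc}
Suppose that Assumption~\ref{ass:rsc} holds and that, as $N,T\to\infty$,
\begin{itemize}
\item[(i)] $\|E\|_\infty=O_P(\sqrt{\max(N,T)})$;
\item[(ii)] $x'e=O_P(\sqrt{NT})$;
\item[(iii)] $x'x/(NT)$ has a positive definite probability limit;
\item[(iv)] $\psi\to0$ and $\sqrt n\,\psi\to\infty$.
\end{itemize}
Then $\|\widehat\Gamma_\psi-\Gamma_0\|_2/\sqrt{NT}=O_P(\psi)$ and $\|\widehat\beta_\psi-\beta_0\|=O_P(\psi)$.
\end{theorem}

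The proof multiplies the first-order condition by $\widehat\Gamma_\psi-\Gamma_0$. The resulting inequality gives both the cone condition and the rate.

\subsubsection{Consistency of $\widehat\beta_*$}

\begin{theorem}
\label{th:min}
Let $K=1$, write $X$ for $X_1$, and let $\Pi_0(E)=U_ES_EV_E'$ and $\Pi_0(X)=U_xS_xV_x'$ be SVDs. Let $N,T\to\infty$ with $N>T$, and suppose that for some constants $c_{\rm low}>0$ and $c_x\in(0,1)$,
\begin{itemize}
\item[(i)] $\|E\|_\infty=O_P(\sqrt N)$ and $\|X\|_\infty=O_P(\sqrt{NT})$;
\item[(ii)] $\Tr(X'U_EV_E')=O_P(\sqrt{NT})$;
\item[(iii)] $\|\Pi_0(X)\|_1\ge c_{\rm low}\,T\sqrt N$ wpa1;
\item[(iv)] $\Tr(U_E'U_xS_xU_x'U_E)\le(1-c_x)\Tr(S_x)$ wpa1.
\end{itemize}
Then $\sqrt T\,(\widehat\beta_*-\beta_0)=O_P(1)$.
\end{theorem}

MW also require $\|E\|_1/(T\sqrt N)$ to lie below a fixed constant wpa1. That constant sets the radius of the neighborhood in their proof. We need no neighborhood, and so we can omit the condition.

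\begin{remark}
\label{rem:gen}
Put $G:=U_EV_E'$. Conditions (iii) and (iv) serve only to show that there is a constant $c>0$ such that, wpa1, every $\alpha\in\R^K$ has a matrix $J$ with
\begin{align}
\|J\|_\infty\le1,\qquad G'J+J'G=0,\qquad \ip J{\Pi_0(\alpha\cdot X)}\ge c\,T\sqrt N\,\|\alpha\| .
\label{Jcond}
\end{align}
The rest of the proof is written for any $K$ and any $N\ge T$. The conclusion therefore extends to several regressors and to square panels, provided that \eqref{Jcond} holds and each $X_k$ satisfies (i) and (ii).
\end{remark}

\section{Post Nuclear Norm Regularized Estimation}
\label{sec:post}

Fix a sequence $r_{NT}\to0$ with $\sqrt{NT}\,r_{NT}\to\infty$. The local LS estimator is
\[
\bloc\in\argmin_{\|\beta-\beta_0\|\le r_{NT}}L_{R_0}(\beta).
\]
Given $\widehat\beta^{(s)}$, the iteration of MW extracts $R_0$ principal components from the residuals, projects out the estimated loadings and factors, and runs least squares. In our notation,
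\begin{align}
\widehat\beta^{(s+1)}\in\argmin_\beta\|\Pi_Z(Y-\beta\cdot X)\|_2^2,\qquad Z=Y-\widehat\beta^{(s)}\cdot X .
\label{iter}
\end{align}

\begin{theorem}
\label{th:post}
Let $N,T\to\infty$ at the same rate, and suppose that
\begin{itemize}
\item[(i)] $\lambda_0'\lambda_0/N$ and $f_0'f_0/T$ have positive definite limits;
\item[(ii)] $\|E\|_\infty=O_P(\sqrt{\max(N,T)})$ and $\|X_k\|_\infty=O_P(\sqrt{NT})$ for all $k$;
\item[(iii)] $x'(\M_{f_0}\otimes\M_{\lambda_0})x/(NT)$ has a positive definite probability limit;
\item[(iv)] $x'(\M_{f_0}\otimes\M_{\lambda_0})e=O_P(\sqrt{NT})$.
\end{itemize}
Then $\sqrt{NT}\,(\bloc-\beta_0)=O_P(1)$. If also $\|\widehat\beta^{(0)}-\beta_0\|=O_P(c_{NT})$ for a positive sequence $c_{NT}\to0$, then for each fixed $s\ge1$,
\begin{align}
\|\widehat\beta^{(s)}-\bloc\|=O_P\left\{\Big(c_{NT}+\frac1{\sqrt{NT}}\Big)\Big(c_{NT}+\frac1{\sqrt n}\Big)^{s}\right\}.
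\label{rate}
\end{align}
\end{theorem}

MW state \eqref{rate} with $c_{NT}$ alone as the first factor. The two statements are the same if $\sqrt{NT}\,c_{NT}$ is bounded away from zero, as it is for all the rates in Section~\ref{sec:cons}. For every other sequence $c_{NT}$ the version without $1/\sqrt{NT}$ is false, as Appendix~\ref{app:ex} shows. The reason is that even $\beta_0$ is typically at distance of order $1/\sqrt{NT}$ from $\bloc$.

\begin{corollary}
Under the assumptions of Theorem~\ref{th:post}, if $c_{NT}=o((NT)^{-1/6})$, then for each $s\ge2$,
\[
\sqrt{NT}\,(\widehat\beta^{(s)}-\bloc)=o_P(1),\qquad \sqrt{NT}\,(\widehat\beta^{(s)}-\beta_0)=O_P(1).
\]
\end{corollary}

Indeed, \eqref{rate} then contains at least three factors of order $o((NT)^{-1/6})$. The corollary applies to $\widehat\beta^{(0)}=\widehat\beta_*$ under Theorem~\ref{th:low} or~\ref{th:min}. It applies to $\widehat\beta^{(0)}=\widehat\beta_\psi$ under Theorem~\ref{th:low} or~\ref{th:rsc} if $\psi=o((NT)^{-1/6})$.

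\section{Conclusions}
\label{sec:conc}

The consistency of the two convex estimators, and the equivalence of their iterates to local least squares, follow from three deterministic lemmas with short proofs. No perturbation series is needed. We have not considered the extensions in the appendices of MW, such as nonlinear models. Nor have we rederived the limiting distribution of the LS estimator, which is not part of their theorems and is given in Bai (2009) and Moon and Weidner (2017).

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Bai, J. (2009): ``Panel data models with interactive fixed effects,'' \emph{Econometrica}, 77, 1229--1279.

Beyhum, J., and E. Gautier (2019): ``Square-root nuclear norm penalized estimator for panel data models with approximately low-rank unobserved heterogeneity,'' arXiv:1904.09192.

Beyhum, J., and E. Gautier (2020): ``Factor and factor loading augmented estimators for panel regression,'' arXiv:2010.01837.

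Bhatia, R. (1997): \emph{Matrix Analysis}. Springer.

Bhatia, R., and F. Kittaneh (1990): ``Norm inequalities for partitioned operators and an application,'' \emph{Mathematische Annalen}, 287, 719--726.

Bhatia, R., and X. Zhan (2003): ``Norm inequalities for operators with positive real part,'' \emph{Journal of Operator Theory}, 50, 67--76.

Jiang, B., Y. Yang, J. Gao, and C. Hsiao (2021): ``Recursive estimation in large panel data models: Theory and practice,'' \emph{Journal of Econometrics}, 224, 439--465.

Koltchinskii, V., K. Lounici, and A. B. Tsybakov (2011): ``Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion,'' \emph{Annals of Statistics}, 39, 2302--2329.

Luo, Y., W. Huang, X. Li, and A. R. Zhang (2020): ``Recursive importance sketching for rank constrained least squares: Algorithms and high-order convergence,'' arXiv:2011.08360.

Moon, H. R., and M. Weidner (2017): ``Dynamic linear panel regression models with interactive fixed effects,'' \emph{Econometric Theory}, 33, 158--195.

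Moon, H. R., and M. Weidner (2026): ``Nuclear norm regularized estimation of panel regression models,'' arXiv:1810.10987, version of February 2026 (first version October 2018).

Negahban, S. N., P. Ravikumar, M. J. Wainwright, and B. Yu (2012): ``A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers,'' \emph{Statistical Science}, 27, 538--557.

Rockafellar, R. T. (1970): \emph{Convex Analysis}. Princeton University Press.

Wedin, P.-\AA. (1972): ``Perturbation bounds in connection with singular value decomposition,'' \emph{BIT}, 12, 99--111.

Wei, K., J.-F. Cai, T. F. Chan, and S. Leung (2016): ``Guarantees of Riemannian optimization for low rank matrix recovery,'' \emph{SIAM Journal on Matrix Analysis and Applications}, 37, 1198--1222.

Zeleneev, A., and W. Zhang (2025): ``Tractable estimation of nonlinear panels with interactive fixed effects,'' arXiv:2511.15427.

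\endgroup

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Appendix}

Throughout the appendix, $Y$, $X_k$, $\Gamma_0$, $E$ and the estimates of $\Gamma_0$ are divided by $\sqrt{NT}$, and so are $x$ and $e$. This leaves the estimators of $\beta_0$ unchanged, and it removes the factors $NT$ and $\sqrt{NT}$ from the objective functions and from Lemma~\ref{lem:foc}. In these units let
\[
\varepsilon:=\|E\|_\infty,\qquad \kappa:=\Big(\sum_k\|X_k\|_\infty^2\Big)^{1/2},\qquad \ip XB:=\big(\ip{X_k}B\big)_{k=1}^K\in\R^K .
\]
Then $\|\alpha\cdot X\|_\infty\le\kappa\|\alpha\|$ and $\|\ip XB\|\le\kappa\|B\|_1$. All four theorems assume $\varepsilon=O_P(n^{-1/2})$, and Theorems~\ref{th:min} and~\ref{th:post} assume $\kappa=O_P(1)$.

\subsection{An Example with a Very Accurate Starting Value}
\label{app:ex}

Let $N=T=n$, $\eta=n^{-1/2}$, $K=R_0=1$ and $\beta_0=0$. Let all matrices vanish outside their upper left $3\times3$ blocks, which are
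\[
\Gamma_0=\begin{pmatrix}1&0&0\\0&0&0\\0&0&0\end{pmatrix},\qquad
E=\begin{pmatrix}0&0&0\\0&\eta+\eta^2&0\\0&0&-\eta\end{pmatrix},\qquad
X=\begin{pmatrix}0&1&0\\1&1&0\\0&0&1\end{pmatrix}.
\]
Take $\lambda_0=f_0=(\sqrt n,0,\ldots,0)'$. Since $\ip X{\Pi_0(X)}=2$ and $\ip X{\Pi_0(E)}=\eta^2=(NT)^{-1/2}$, conditions (i)--(iv) of Theorem~\ref{th:post} hold. Start at $\widehat\beta^{(0)}=\beta_0$, which is admissible for every sequence $c_{NT}$. For large $n$ we have $\Pi_Y=\Pi_0$, and so $\widehat\beta^{(1)}=\eta^2/2$.

For $b$ near zero, $2L_1(b)=\nu(b)^2+(\eta+b)^2$, where $\nu(b)$ is the smaller eigenvalue of the upper left $2\times2$ block of $Y-bX$. It solves $\nu=\eta+\eta^2-b-b^2/(1-\nu)$. For $b=O(\eta^2)$ this gives $\nu=\eta+\eta^2-b+O(\eta^4)$ and $d\nu/db=-1-2b+O(\eta^3)$, so that
\[
dL_1/db=-\eta^2+2b(1-\eta)+O(\eta^4).
\]
By the first part of Theorem~\ref{th:post}, $\bloc$ is an interior minimizer of order $\eta^2$. Hence $\bloc=\eta^2/2+\eta^3/2+O(\eta^4)$ and $|\widehat\beta^{(1)}-\bloc|\sim\eta^3/2$. This is not $O\{c_{NT}(c_{NT}+\eta)\}$ if $\liminf\sqrt{NT}\,c_{NT}=0$.

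\subsection{Proofs for Section~\ref{sec:tools}}

\begin{proof}[\bf Proof of Lemma~\ref{lem:foc}]
\underline{Part (i).} Since the spectral norm is dual to the nuclear norm, the subgradients of $\|\cdot\|_1$ at $\Gamma$ are the matrices $A$ with $\|A\|_\infty\le1$ and $\ip A\Gamma=\|\Gamma\|_1$. The claim thus says that zero is a subgradient of the objective function at the minimizer.\footnote{We use the rules $\partial(g_1+g_2)=\partial g_1+\partial g_2$ and $\partial(g\circ S)(b)=S'\partial g(Sb)$, valid for finite convex functions and linear maps $S$ (Rockafellar 1970, Theorems 23.8 and 23.9).} For $\psi>0$, take $A=(Y-\widehat\beta_\psi\cdot X-\widehat\Gamma_\psi)/\psi$. Optimality in $\Gamma$ makes it a subgradient at $\widehat\Gamma_\psi$, and optimality in $\beta$ gives $\ip XA=0$. For $\psi=0$, the subgradients of the objective function in \eqref{defmin} are the vectors $-\ip XA$ with $A$ a subgradient at the residual, and one of them is zero.

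\underline{Part (ii).} Let $U_1S_1V_1'$ and $U_2S_2V_2'$ be SVDs of $\P_{\lambda_0}(\Gamma_0+B)\P_{f_0}$ and $\Pi_0(\Gamma_0+B)$. Since $U_1'U_2=0$ and $V_1'V_2=0$, the matrix $C=U_1V_1'+U_2V_2'$ has $\|C\|_\infty\le1$. Therefore
\[
\|\Gamma_0+B\|_1\ge\ip C{\Gamma_0+B}=\|\Gamma_0+\P_{\lambda_0}B\P_{f_0}\|_1+\|\Pi_0(B)\|_1 ,
\]
and the triangle inequality finishes the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:pyth}]
Let $a=\ip GB$, $b=\ip JB$ and $C=aG+bJ$. Then $C'C=a^2G'G+b^2J'J$, so $\|C\|_\infty^2\le a^2+b^2$. Hence $a^2+b^2=\ip CB\le\sqrt{a^2+b^2}\,\|B\|_1$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:pc}]
Let $m:=\max(\|\M_U\Gamma\|_\infty,\|\Gamma\M_V\|_\infty)$. From $\P_\Gamma=\Gamma\Gamma^\dagger$, $\P_{\Gamma'}=\Gamma^\dagger\Gamma$ and $\|\Gamma^\dagger\|_\infty=1/\sigma$ we get
\begin{align}
\|\M_U\P_\Gamma\|_\infty\le m/\sigma,\qquad \|\M_V\P_{\Gamma'}\|_\infty\le m/\sigma .
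\label{angles}
\end{align}
The matrix $\M_UZ=Z\M_V=\M_UZ\M_V$ has spectral norm $s_{R_0+1}(Z)\le\|H\|_\infty\le\sigma/2$. The identity
\[
\M_U\Gamma=\M_U(Z-H)\P_{\Gamma'}=(\M_UZ)(\M_V\P_{\Gamma'})-\M_UH\P_{\Gamma'}
\]
thus gives $\|\M_U\Gamma\|_\infty\le m/2+h$. By transposition the same bound holds for $\|\Gamma\M_V\|_\infty$, and so $m\le2h$.

The first claim follows because $\Pi_Z(\Gamma)=(\M_U\Gamma)\Gamma^\dagger(\Gamma\M_V)$ has rank at most $R_0$ and spectral norm at most $m^2/\sigma$.

For the second, write $\M_U-\M_\Gamma=\M_U\P_\Gamma-\P_U\M_\Gamma$. Both terms have rank at most $R_0$. They also have the same spectral norm: if $U_\Gamma$ is an orthonormal basis of the column space of $\Gamma$ and $C$ is the square matrix $U'U_\Gamma$, their squared norms are $\|\mathbf I-C'C\|_\infty$ and $\|\mathbf I-CC'\|_\infty$. So \eqref{angles} gives $\|\M_U-\M_\Gamma\|_1\le2R_0m/\sigma\le4R_0h/\sigma$, and likewise for $\M_V-\M_{\Gamma'}$. Now use
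\[
\Pi_Z(B)-\Pi_\Gamma(B)=(\M_U-\M_\Gamma)B\,\M_V+\M_\Gamma B\,(\M_V-\M_{\Gamma'}). \qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:cons}}

\begin{proof}[\bf Proof of Theorem~\ref{th:low}]
Let $\psi\ge0$ and $\delta:=\widehat\beta_\psi-\beta_0$, and take $A$ from Lemma~\ref{lem:foc}(i). The matrix $F:=\Gamma_0-\delta\cdot X$ has rank at most $r$, and $\|\widehat\Gamma_\psi-F\|_\infty=\|E-\psi A\|_\infty\le\varepsilon+\psi$. Let $\widehat F$ consist of the first $r$ terms of the SVD $\widehat\Gamma_\psi=\sum_js_ju_jv_j'$, or of all terms if there are fewer. By Weyl's inequality $\|\widehat\Gamma_\psi-\widehat F\|_\infty\le\varepsilon+\psi$, and so
\[
\|F-\widehat F\|_1\le2r\,\|F-\widehat F\|_\infty\le4r(\varepsilon+\psi).
\]
Since $u_j'Av_j\le1$, the equality $\ip A{\widehat\Gamma_\psi}=\|\widehat\Gamma_\psi\|_1$ forces $u_j'Av_j=1$ whenever $s_j>0$. Thus $\ip A{\widehat F}=\|\widehat F\|_1$. Also $\ip AF=\ip A{\Gamma_0}\le\|\Gamma_0\|_1$. Condition (i) and Lemma~\ref{lem:foc}(ii) now give
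\begin{align*}
c\|\delta\|\le\|F\|_1-\|\Gamma_0\|_1\le\|F\|_1-\ip AF
&=\|F\|_1-\|\widehat F\|_1-\ip A{F-\widehat F}\\
&\le2\|F-\widehat F\|_1\le8r(\varepsilon+\psi).
\end{align*}
This is \eqref{finite}, and condition (ii) turns it into the stated rates.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:rsc}]
Let $\delta:=\widehat\beta_\psi-\beta_0$, $\Theta:=\widehat\Gamma_\psi-\Gamma_0$, $\theta:={\rm vec}(\Theta)$, $u:=\|\Pi_0(\Theta)\|_1$ and $v:=\|\Theta-\Pi_0(\Theta)\|_1$. Note that $\|\P_{\lambda_0}\Theta\P_{f_0}\|_1\le v\le\sqrt{2R_0}\,\|\theta\|$. Lemma~\ref{lem:foc} gives
\begin{align}
x\delta+\theta+\psi\,{\rm vec}(A)=e,\qquad x'{\rm vec}(A)=0,\qquad \ip A\Theta\ge\|\widehat\Gamma_\psi\|_1-\|\Gamma_0\|_1\ge u-v .
\label{focvec}
\end{align}
By (i)--(iii), $\|{\rm mat}(\M_xe)\|_\infty\le\varepsilon+\|\P_xe\|=O_P(n^{-1/2})$, which by (iv) is at most $\psi/2$ wpa1. On that event, multiplying the first equation in \eqref{focvec} by $\theta'\M_x$ yields
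\[
0\le\theta'\M_x\theta=\theta'\M_xe-\psi\ip A\Theta\le\tfrac\psi2(u+v)-\psi(u-v)=\tfrac\psi2(3v-u).
\]
So $u\le3v$, and Assumption~\ref{ass:rsc} turns the same display into $\mu\|\theta\|^2\le\frac32\psi\sqrt{2R_0}\,\|\theta\|$. Hence $\|\theta\|=O_P(\psi)$, and by \eqref{focvec} also $\delta=(x'x)^{-1}x'(e-\theta)=O_P(\psi)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:min}]
\underline{Step 1: Condition \eqref{Jcond} holds.} Take $J={\rm sgn}(\alpha)\,\M_{U_E}U_xV_x'$. Then $\|J\|_\infty\le1$ and $G'J=0$. By (iii) and (iv), wpa1,
\[
\ip J{\Pi_0(\alpha X)}=|\alpha|\big[\Tr(S_x)-\Tr(U_E'U_xS_xU_x'U_E)\big]\ge c_xc_{\rm low}\sqrt T\,|\alpha| ,
\]
which is \eqref{Jcond} in the present units.

\underline{Step 2: The rate.} Let $\delta:=\widehat\beta_*-\beta_0$, $H:=E-\delta\cdot X$ and $a:=\|\Pi_0(E)\|_1$. By optimality,
\[
\|\Gamma_0+H\|_1\le\|\Gamma_0+E\|_1\le\|\Gamma_0\|_1+a+2R_0\varepsilon .
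\]
Since $\|\P_{\lambda_0}H\P_{f_0}\|_1\le R_0(\varepsilon+\kappa\|\delta\|)$, Lemma~\ref{lem:foc}(ii) gives
\[
\|\Pi_0(H)\|_1\le a+\rho,\qquad \rho:=R_0(3\varepsilon+\kappa\|\delta\|).
\]
Take $J$ from \eqref{Jcond} with $\alpha=\delta$. Because $J'G$ is antisymmetric, $\ip J{\Pi_0(E)}=\Tr(J'G\,V_ES_EV_E')=0$. Because $\Pi_0(G)=G$, we have $\ip G{\Pi_0(H)}=a-\tau$ with $\tau:=\delta'\ip XG$. Lemma~\ref{lem:pyth} with $B=\Pi_0(H)$ therefore gives, wpa1,
\[
(a-\tau)^2+c^2t^2\le(a+\rho)^2,\qquad t:=\sqrt T\,\|\delta\| .
\]
By (i) and (ii), $a\le T\varepsilon=O_P(\sqrt T)$ and $\rho+|\tau|\le O_P(T^{-1/2})(1+t)$. Hence
\[
c^2t^2\le2a(\rho+|\tau|)+\rho^2\le O_P(1)(1+t)+O_P(T^{-1})(1+t^2).
\]
The coefficient of $t^2$ on the right is below $c^2/2$ wpa1, so $t=O_P(1)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:post}}

\begin{proof}[\bf Proof of Theorem~\ref{th:post}]
By (i), $\sigma:=s_{R_0}(\Gamma_0)$ is bounded away from zero for large $N,T$.\footnote{If $R_0=0$, every $\Pi_Z$ is the identity, and the proof holds with $\sigma=\infty$.} Let $W$ be the $K\times K$ matrix with entries $\ip{X_k}{\Pi_0(X_l)}$. By (iii), its smallest eigenvalue $w$ has a positive probability limit. By (iv), $\xi:=\ip X{\Pi_0(E)}=O_P((NT)^{-1/2})$. As $N$ and $T$ grow at the same rate, also $\varepsilon^2=O_P((NT)^{-1/2})$.

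Write $\widehat\beta:=\bloc$ and $\delta:=\widehat\beta-\beta_0$, and split
\[
\widehat Z:=Y-\widehat\beta\cdot X=\widehat\Gamma+\widehat E ,
\]
where $\widehat\Gamma$ is the SVD of $\widehat Z$ truncated after $R_0$ terms and $\widehat E=\Pi_{\widehat Z}(\widehat Z)$.

\medskip
\underline{Step 1: Rate of the local LS estimator.} The quadratic function $\frac12\|Y-\beta\cdot X-\widehat\Gamma\|_2^2$ is at least $L_{R_0}(\beta)$, with equality at $\widehat\beta$. So $\widehat\beta$ also minimizes this function on the ball $\|\beta-\beta_0\|\le r_{NT}$. Its gradient at $\widehat\beta$ is $-\ip X{\widehat E}$, and moving towards $\beta_0$ cannot decrease it. Hence $\delta'\ip X{\widehat E}\ge0$.

We have $\widehat Z=\Gamma_0+H$ with $H:=E-\delta\cdot X$ and $\|H\|_\infty\le\varepsilon+\kappa\|\delta\|=o_P(1)$. Since $\widehat E=\Pi_{\widehat Z}(\Gamma_0)+\Pi_{\widehat Z}(H)$, Lemma~\ref{lem:pc} gives $\|\widehat E-\Pi_0(H)\|_1\le12R_0\|H\|_\infty^2/\sigma$ wpa1. Also $\ip X{\Pi_0(H)}=\xi-W\delta$. Therefore
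\[
0\le\delta'\ip X{\widehat E}\le\|\delta\|\left[\|\xi\|-w\|\delta\|+\frac{24R_0\kappa}{\sigma}\big(\varepsilon^2+\kappa^2r_{NT}\|\delta\|\big)\right].
\]
Because $r_{NT}\to0$, this implies $\|\delta\|=O_P(\|\xi\|+\varepsilon^2)=O_P((NT)^{-1/2})$, which is the first claim. In particular $\widehat\beta$ is interior to the ball wpa1, so the gradient vanishes. Together with Weyl's inequality for $\widehat Z=\Gamma_0+H$ we obtain, wpa1,
\begin{align}
\ip X{\widehat E}=0,\qquad s_{R_0}(\widehat\Gamma)\ge\sigma/2,\qquad \|\widehat E\|_\infty\le\|H\|_\infty=O_P(n^{-1/2}).
\label{fit}
\end{align}

\medskip
\underline{Step 2: One iteration.} Let $d_s:=\widehat\beta^{(s)}-\widehat\beta$, and suppose that $d_s=o_P(1)$. The matrix $Z$ in \eqref{iter} can be written in two ways,
\[
Z=\Gamma_0+(H-d_s\cdot X)=\widehat\Gamma+(\widehat E-d_s\cdot X).
\]
Both brackets have spectral norm $o_P(1)$, so Lemma~\ref{lem:pc} applies to both decompositions wpa1. The first shows that the matrix $W_Z$ with entries $\ip{X_k}{\Pi_Z(X_l)}$ equals $W+o_P(1)$. In the second we have $h\le\kappa\|d_s\|$, because $\P_{\widehat\Gamma}\widehat E=0$ and $\widehat E\P_{\widehat\Gamma'}=0$.

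The normal equations of \eqref{iter} read $W_Z\,d_{s+1}=\ip X{\Pi_Z(\widehat\Gamma+\widehat E)}$. Subtracting $\ip X{\Pi_{\widehat\Gamma}(\widehat E)}=\ip X{\widehat E}=0$ gives the exact identity
\[
W_Z\,d_{s+1}=\ip X{\Pi_Z(\widehat\Gamma)}+\ip X{\Pi_Z(\widehat E)-\Pi_{\widehat\Gamma}(\widehat E)} .
\]
Lemma~\ref{lem:pc} bounds the two terms on the right, and with \eqref{fit} we find, wpa1,
\[
\|W_Z\,d_{s+1}\|\le\frac{16R_0\kappa^2}{\sigma}\,\|d_s\|\,\big(\kappa\|d_s\|+\|\widehat E\|_\infty\big).
\]
Thus $\|d_{s+1}\|\le O_P(1)\,\|d_s\|\,(\|d_s\|+n^{-1/2})$ wpa1. Starting from $\|d_0\|=O_P(c_{NT}+(NT)^{-1/2})$, induction over $s$ gives \eqref{rate}.
\end{proof}

\end{document}
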